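# A cube-root law for dynamic pricing in large ride-hailing markets with strategic drivers

Claude

*Autonomous unpublished manuscript*

**Ride-hailing drivers can trigger price surges by going offline together, and the incentive to do so has been described as generic to dynamic pricing. Here we determine how much efficiency a platform must give up when drivers act strategically and fares react with a delay $\Delta$. We consider arbitrary networks with random, non-stationary demand and supply, served by a continuum of equally informed, price-taking drivers of $K$ cost types. Riders do not wait, pickups are instantaneous, leaving later never means arriving earlier, and predictable cost increases are bounded. We prove that a local rule, which raises fares quickly after unserved requests and otherwise lowers them slowly, brings *every* Nash equilibrium within $O((K\Delta)^{1/3})$ of optimal welfare per unit of peak demand. The rule uses neither a demand model nor a count of drivers. Under uniform dispatch, no rule that posts fares in advance has a better worst-case order, and the same update with equal upward and downward speeds retains a constant worst-case loss. Binding cartels can still profit, but their additional damage is at most what their members would gain by defecting individually.**

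## Introduction

Dynamic pricing is a feedback loop whose input, the visible supply of drivers, is controlled by the people it pays. Schröder, Storch, Marszal and Timme [1] showed that this loop can reward artificial supply shortages, and found matching patterns of repeated surges in fare data from several continents. Yu, Ma and Wierman [2] then proved that such cycles can be self-enforcing: switching off together can be a Nash equilibrium. Is the resulting inefficiency unavoidable, or does it come from the particular rules in use?

Existing remedies rely on knowledge of the market. Suitably placed price floors remove the cycles generated by threshold strategies in a single stationary region [2]. Bonuses and freeze periods have been analyzed in stylized models of collusion [3, 4]. For networks, Ma, Fang and Parkes [5] construct efficient, incentive-aligned prices under complete information. Cashore, Frazier and Tardos [6] make all equilibria of a large stochastic network nearly efficient, by repeatedly solving a stochastic program built from the true demand model and the observed positions of drivers. Methods that dispense with a full demand model [7, 8] assume that vehicles follow the platform's instructions.

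Here we show that neither the model nor the positions are needed in a continuum market with instantaneous pickups. A one-line update on each route makes all equilibria nearly efficient, including those coordinated through public signals. We derive the phase diagram of this family of updates and prove that its best member has the optimal worst-case order among all posted-fare rules under uniform dispatch. To our knowledge, this is the first guarantee for all equilibria of a ride-hailing network that requires no knowledge of demand or supply. The reason is the same freedom that makes artificial shortages possible: drivers can wait, and this limits how erratically the value of their time can move.

## Results

Consider a finite network of locations and routes $r$. We measure time in units of the shortest trip and money in units of the highest rider value. The market runs for a time $T$, divided into $n=T/\Delta$ epochs $t=0,\dots,n-1$, where $T$ and $1/\Delta$ are positive integers.

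In each epoch the platform first posts a fare $p_{r,t}\ge0$ on every route. A mass of at most $\lambda_r\Delta$ riders appears there, and those whose value is at least the fare request a ride. We call $\Lambda=\sum_r\lambda_r$ the peak demand. Each idle driver waits offline, drives somewhere empty, or offers a ride on a route from their location. As many requests as possible are matched to offers. Matched riders pay the fare to their driver, and all other riders leave.

Drivers are infinitesimal, belong to $K$ cost types and share the same information. Demand, driver entry, costs and travel times may be random, correlated and non-stationary. Apart from bounds that fix the units (see Methods), we impose two conditions on these processes. The arrival epoch $a_r(t)$ of a trip started at $t$ and its cost $c^k_{r,t}$ to type $k$ satisfy

$$a_r(t)\le a_r(t+1),\qquad \sum_{t<n-1}\mathbb E\big(\mathbb E_t c^k_{r,t+1}-c^k_{r,t}\big)^+\le T. \tag{1}$$

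Here $\mathbb E_t$ is the expectation given the information at $t$. The second condition restricts only predictable increases of the cost. Demand and driver entry may jump in every epoch.

The welfare $W$ is the expected value of all rides minus all driver costs. We compare it with the optimum $W^*$ of a planner who has the drivers' information, knows the stochastic model, commands every vehicle and selects the riders.

Let $s_{r,t}\in[0,1]$ be the mass of unserved requests divided by $\lambda_r\Delta$. Starting from $p_{r,0}=0$, we update each fare by

$$p_{r,t+1}=(p_{r,t}-d)^+ + u\,s_{r,t}, \tag{2}$$

with an upward step $u$ and a downward step $d$ in $(0,1]$. The routes exchange no information.

Under any collective behavior, a single driver can switch to a *leftover strategy*: move and wait freely, but offer a ride only where requests are going unserved. Let $\mathcal V$ be the sum over drivers of the best expected payoff each could obtain in this way, and let $U$ be their actual total expected payoff. We call $\Gamma=\mathcal V-U$ the *temptation*. In every Nash equilibrium, $\Gamma\le0$.

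**Theorem 1 (all equilibria are nearly efficient).** *In every market as above, under rule (2) and for every behavior of the drivers,*

$$W^*-W\le\Gamma+\Lambda T\left(u+\frac{2d}{u}+\frac{12K\Delta}{d}\right). \tag{3}$$

*In particular, if $K\Delta\le1$, $u=(K\Delta)^{1/3}$ and $d=u^2$, then every Nash equilibrium satisfies*

$$W^*-W\le15\,\Lambda T\,(K\Delta)^{1/3}. \tag{4}$$

The bound on the normalized loss $(W^*-W)/(\Lambda T)$ is independent of the network, the fleet size and the horizon. It holds for any priority order in dispatch. A platform that does not know $K$ can take $u=\Delta^{1/3}$ and $d=u^2$, with normalized loss at most $(3+12K)\Delta^{1/3}$. Equilibria exist on every finite scenario tree with continuously distributed rider values and uniform dispatch (see Methods).

The proof assigns to each route a *shadow fare*, the payment that compensates a driver following the leftover strategy for making that trip. Whenever requests go unserved, the posted fare is at most the shadow fare, so rule (2) raises fares only when they are not too high. The difficulty is that the shadow fare depends on the future behavior of the whole fleet and could outrun the rule. Waiting prevents this. A driver who arrives earlier can imitate one who arrives later, so the predictable increases of the shadow fare are bounded by what one driver can earn and spend. This bound suffices for (2) to follow it.

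The asymmetry $d\ll u$ is essential. Take an airport with constant demand, no costs and a large surplus of drivers. If everybody stays online, the fare remains zero and every rider is served. There is also a second equilibrium, in which all drivers switch off whenever the fare is zero and return once it has jumped to $u$. The fare then shows repeated surges of equal height, as in [1], and service stops in one of every $1+\lceil u/d\rceil$ epochs although drivers are plentiful. The cycles in [2] depend on the ratio of speeds in the same way. Together with overshooting and slow decay, this effect accounts for the entire worst-case loss.

**Theorem 2 (phase diagram).** *Let $\ell(u,d,\Delta)$ be the supremum of the normalized loss of rule (2) over all markets with $K=1$ and all their Nash equilibria. Then*

$$\frac{\varepsilon}{192}\le\ell(u,d,\Delta)\le12\,\varepsilon,\qquad \varepsilon=\min\left\{1,\;u+\frac du+\frac\Delta d\right\}.$$

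*Thus the worst-case loss vanishes exactly in the regime $\Delta\ll d\ll u\ll1$.*

More frequent updates therefore cannot repair (2) when $u=d$. Could a more elaborate algorithm improve on (4)? Call a *posted-fare rule* any possibly randomized procedure that sets each fare from the fares, requests, offers and matches of earlier epochs.

**Theorem 3 (optimality).** *Let $K,M,T$ be positive integers and $\Delta=1/(KM^3)$. There is a market with one route, $K$ types and uniform dispatch in which, for every posted-fare rule and every Nash equilibrium,*

$$W^*-W\ge\frac{1}{192}\,\Lambda T\,(K\Delta)^{1/3}.$$

*This holds even if the rule knows the law of the market. It also holds if drivers simply offer whenever the fare exceeds their cost, a behavior with $\Gamma\le0$.*

The exponent has a counterpart in online learning. Paes Leme, Sivan, Teng and Worah [9] price against a buyer whose value is a martingale with steps of size $\epsilon$. They obtain a revenue loss of order $\epsilon^{2/3}$ up to logarithms, which is $\Delta^{1/3}$ for $\epsilon=\sqrt\Delta$. Our proof of Theorem 3 adapts their division of time into phases. In their setting, slow motion of the target is an assumption. In Theorem 1, the target is generated by strategic drivers and may jump, and its regularity has to be proved.

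Finally, drivers may make agreements that are not self-enforcing. For these, the incentive identified in [1] survives every efficient design, by the classical argument for restricting output.

**Proposition 4 (binding cartels).** *There are two one-route markets with uniform dispatch, differing only in fleet size, with the following property. Suppose one posted-fare rule has an equilibrium with normalized loss at most $\epsilon$ in each. Then the larger fleet can raise its total income above its equilibrium level by at least $(\tfrac14-2\epsilon-\sqrt{2\epsilon})\Lambda T$ by keeping half of its drivers offline. The resulting welfare loss is at least $\Lambda T/8$.*

Inequality (3) limits what such agreements can do under rule (2). Suppose a cartel of mass $m$ sustains its plan by a penalty of at most $\phi$ per defector, and all other drivers respond optimally. Then $\Gamma\le m\phi$. Beyond the error term, each unit of damage requires a unit of enforcement.

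## Discussion

The results separate two sources of anomalous supply shortages. The collective interest of drivers in scarcity cannot be removed by any efficient posted-fare rule. The loss from shortages that sustain themselves, however, can be made to vanish as fares are updated more often, and the optimal worst-case rate is a cube root. This adds the relative speed of fare increases and decreases to the regulatory instruments considered so far, such as caps [1] and floors [2].

The scope is limited in three ways. First, drivers are price takers, so small groups that observe and punish individual defectors enter only through $\Gamma$. Large finite markets, which [6] covers for a known model, are not treated. Second, riders do not wait, and we omit the density-dependent pickup times of [2]. Third, (4) is a scaling law with unoptimized constants. It gives no useful numerical bound for the two-minute updates and half-hour round trips considered in [1]. Finite fleets and pickup frictions are the main open extensions.

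## Methods

**Market model.** Information is a filtration $(\mathcal F_t)$, which includes all coordination signals and past random choices of the platform. Route $r$ leads from $o_r$ to $z_r$. The following quantities are adapted:

- the measure $\mu_{r,t}$ of rider values on $[0,1]$, of mass at most $\lambda_r\Delta$;
- the mass $b^k_t(x)$ of type-$k$ drivers entering at location $x$, with finite expectation;
- the cost $c^k_{r,t}\in[0,1]$ of a trip, whether loaded or empty;
- the cost $h^k_t(x)\in[0,\Delta]$ of waiting one epoch, whether online or offline.

The arrival epochs are stopping times with $\min(n,t+1/\Delta)\le a_r(t)\le n$, and (1) holds. The market closes at epoch $n$, so each driver starts at most $T$ trips. Leaving the market can be represented by a move to a location with no demand and no waiting cost. If $\lambda_r=0$, we put $s_{r,t}=0$.

Aggregate flows are adapted, so drivers know $s_{r,t}$ at epoch $t$. With requests $D=\mu_{r,t}([p_{r,t},\infty))$ and offers $S$, a mass $\min(D,S)$ is matched. If $D>S$, any driver who offers is matched. Unmatched drivers wait. *Uniform dispatch* selects riders and drivers by lot. In a Nash equilibrium, almost every driver maximizes expected fares minus costs, taking the aggregate processes as given.

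**Shadow fares.** Fix any behavior of the fleet. The value $V^k_t(x)$ of the best leftover strategy satisfies $V^k_n=0$ and

$$V^k_t(x)=\max\Big\{-h^k_t(x)+\mathbb E_tV^k_{t+1}(x),\ \max_{r:\,o_r=x}\big[p_{r,t}\mathbf 1_{\{s_{r,t}>0\}}-c^k_{r,t}+\mathbb E_tV^k_{a_r(t)}(z_r)\big]\Big\}. \tag{5}$$

Thus $\mathcal V=\mathbb E\sum_{k,t,x}b^k_t(x)V^k_t(x)$. Every entering driver can secure $V^k_t(x)$, which gives $\Gamma\le0$ in equilibrium. Requests occur only at fares of at most 1, so $V^k_t\le T$. Define

$$\pi^k_{r,t}=c^k_{r,t}+V^k_t(o_r)-\mathbb E_tV^k_{a_r(t)}(z_r),\qquad \pi_{r,t}=\min_k\pi^k_{r,t}.$$

By (5),

$$\pi_{r,t}\ge0,\qquad\text{and}\qquad \pi_{r,t}\ge p_{r,t}\ \text{ whenever } s_{r,t}>0. \tag{6}$$

Prices of the form cost plus origin value minus destination value appear in [5, 6], where the values come from the planner's optimum. Here they come from a deviation available in the actual outcome, in the spirit of smoothness arguments [10].

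**Lemma 1.** $\displaystyle W^*\le\mathcal V+\mathbb E\sum_{r,t}\int(v-\pi_{r,t})^+\,\mu_{r,t}(\mathrm dv).$

*Proof.* Take any adapted plan and one type, whose index we suppress. Let $i_t(x)$ be the mass that waits, with $i_{-1}=0$, and let $y_{r,t}$ be the mass that departs on route $r$. Conservation of drivers reads

$$i_t(x)+\sum_{r:\,o_r=x}y_{r,t}=b_t(x)+i_{t-1}(x)+\sum_{r:\,z_r=x}\ \sum_{t'<t}y_{r,t'}\mathbf 1_{\{a_r(t')=t\}}.$$

Multiply by $V_t(x)$, sum over $x$ and $t<n$, and take expectations. Since the plan is adapted and $V_n=0$,

$$\mathbb E\sum_{t,x}b_t(x)V_t(x)=\mathbb E\sum_{t,x}i_t(x)\big[V_t(x)-\mathbb E_tV_{t+1}(x)\big]+\mathbb E\sum_{r,t}y_{r,t}\big[V_t(o_r)-\mathbb E_tV_{a_r(t)}(z_r)\big].$$

For type $k$, the first bracket is at least $-h^k_t(x)$ and the second equals $\pi^k_{r,t}-c^k_{r,t}$. Summing over types shows that the expected cost of the plan is at least $\mathbb E\sum_{k,r,t}\pi_{r,t}\,y^k_{r,t}-\mathcal V$.

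Every served rider requires a departure, and $\pi_{r,t}\ge0$. The welfare of the plan is therefore at most $\mathcal V$ plus the expected total of $v-\pi_{r,t}$ over the served riders. ∎

**The option to wait.** We now fix a route, drop its index and set $\pi_n=\pi_{n-1}$.

**Lemma 2.** $\displaystyle J:=\sum_{t<n}\mathbb E\,(\mathbb E_t\pi_{t+1}-\pi_t)^+\le4KT.$

*Proof.* By (5), $\mathbb E_tV^k_{t+1}(x)\le V^k_t(x)+\Delta$ at every location. In particular, $Z_t=V^k_t(z)-t\Delta$ is a supermartingale. For $t\le n-2$ we have $t<a(t)\le a(t+1)$, so optional sampling gives

$$\beta_t:=\mathbb E_t\big[Z_{a(t)}-Z_{a(t+1)}\big]\ge0.$$

The same ordering gives $\mathbb E_t[V^k_{a(t)}(z)-V^k_{a(t+1)}(z)]\le\beta_t$. Hence

$$(\mathbb E_t\pi^k_{t+1}-\pi^k_t)^+\le(\mathbb E_tc^k_{t+1}-c^k_t)^++\Delta+\beta_t.$$

Summed over $t$ and in expectation, the first two terms contribute at most $T$ each. The last term telescopes, with $a(n-1)=n$:

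$$\sum_{t\le n-2}\mathbb E\beta_t=\mathbb E[Z_{a(0)}-Z_n]\le\mathbb E[Z_0-Z_n]=\mathbb EV^k_0(z)+T\le2T.$$

Each type thus contributes at most $4T$. Choosing the type that attains the minimum at epoch $t$ shows that $\mathbb E_t\pi_{t+1}-\pi_t\le\sum_k(\mathbb E_t\pi^k_{t+1}-\pi^k_t)^+$. ∎

**Tracking the shadow fare.** Under (2) we have $0\le p_t\le2$, because there are no requests at fares above 1.

**Lemma 3.** $\displaystyle\sum_{t<n}\mathbb E\,(p_t-\pi_t)^+\le n(u+d)+\frac{2+2J}{d}.$

*Proof.* For $p\in[0,2]$ and $x\ge0$, let

$$F(p,x)=\tfrac12\big((p-x)^+\big)^2-\tfrac12\big((2-x)^+\big)^2\ \in[-2,0].$$

Its derivative in $x$ is $(2-\max\{p,x\})^+$. Thus $F$ is concave, nondecreasing and 2-Lipschitz in $x$. Put $x_t=\pi_t+u$. We claim that

$$F(p_{t+1},x_t)\le F(p_t,x_t)-d\,(p_t-x_t-d)^+. \tag{7}$$

If $s_t>0$, then (6) gives $p_t\le\pi_t$ and $p_{t+1}\le x_t$, so both sides are equal. If $s_t=0$, let $e=(p_t-x_t)^+$. Then $(p_{t+1}-x_t)^+=(e-d)^+$, and (7) follows from $\tfrac12e^2-\tfrac12((e-d)^+)^2\ge d(e-d)^+$.

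The fare $p_{t+1}$ is $\mathcal F_t$-measurable. Jensen's inequality therefore gives

$$\mathbb E_tF(p_{t+1},x_{t+1})\le F(p_{t+1},\mathbb E_tx_{t+1})\le F(p_{t+1},x_t)+2(\mathbb E_t\pi_{t+1}-\pi_t)^+.$$

Combining this with (7) and summing over $t$ yields

$$d\sum_{t<n}\mathbb E(p_t-\pi_t-u-d)^+\le2+2J,$$

which implies the claim. ∎

**Proof of Theorem 1.** Welfare equals $U$ plus the riders' expected surplus. That surplus is nonnegative, so Lemma 1 gives

$$W^*-W\le\Gamma+\Lambda T. \tag{8}$$

This proves (3) when $d>u$. Assume now that $d\le u$. An unserved request forgoes a surplus of at most 1. The riders on route $r$ in epoch $t$ therefore obtain at least $\int(v-p_{r,t})^+\mu_{r,t}(\mathrm dv)-\lambda_r\Delta s_{r,t}$. Lemma 1 and the inequality $(v-\pi)^+-(v-p)^+\le(p-\pi)^+$ give

$$W^*-W\le\Gamma+\sum_r\lambda_r\Delta\sum_{t<n}\mathbb E\big[s_{r,t}+(p_{r,t}-\pi_{r,t})^+\big].$$

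Summing (2) gives $u\sum_ts_{r,t}\le2+nd$ on every path, the same telescoping bound that controls the error rate in online quantile tracking [11]. Lemmas 2 and 3, with $2+8KT\le10KT$, now yield

$$W^*-W\le\Gamma+\Lambda T\left(\frac{2\Delta}{uT}+\frac du+u+d+\frac{10K\Delta}{d}\right).$$

Since $d\le d/u$ and $\Delta/(uT)\le K\Delta/d$, this proves (3). Substituting $u=(K\Delta)^{1/3}$ and $d=u^2$ gives (4). ∎

**Existence of equilibria.** Assume rule (2), a finite scenario tree, atomless measures $\mu_{r,t}$ and uniform dispatch. A pure plan assigns an action to each node of the tree and each location. Take a mixed plan for each type, and a trial probability $f\in[0,1]$ that an offer is matched for each node and route.

The offers $S$ depend polynomially on these data. Fares and requests $D$ follow recursively from (2), with unserved mass $(D-S)^+$, and depend on the data continuously.

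Map the data to all mixtures of plans that are optimal from every state, and to the new matching probabilities

$$f'=\min(1,D/S)\ \text{ if } S>0,\qquad f'=1\ \text{ if } S=0<D,\qquad f'\in[0,1]\ \text{ if } S=D=0.$$

This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem [12] provides a fixed point. Where $S=D=0$, reset $f$ to its true value 0. Nobody offers there, so flows and payoffs are unchanged. Offering there becomes equivalent to waiting, so no profitable deviation is created. The result is a Nash equilibrium.

**Airport markets.** The remaining proofs use a continuum version of the airport in [1]. There is one location and one round-trip route, with $\lambda=1$ and $a(t)=\min(n,t+1/\Delta)$. Waiting is free, dispatch is uniform, and a mass $N$ of each type is present from the start. In the *threshold behavior*, idle drivers offer exactly when $p_t>c^k_t$ and otherwise wait.

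**Lemma 4.** *Let $N\ge2$ and $\eta=T/(N-1)$, and consider any posted-fare rule.*

*(a) Suppose costs are positive. In every equilibrium and every epoch with requests, all idle drivers of type $k$ offer if $p_t>c^k_t+\eta$, and none offer if $p_t<c^k_t$.*

*(b) The threshold behavior has $\Gamma\le0$. It is an equilibrium if $p_t-c^k_t$ never lies in $(0,\eta]$.*

*Proof.* Fix a type. Let $Y_t$ be the optimal continuation payoff of an idle driver, and let $f_t$ be the probability that an offer is matched. Because waiting is free, $Y$ is a nonnegative supermartingale. Hence the reservation fare

$$\rho_t=c^k_t+\mathbb E_t[Y_{t+1}-Y_{a(t)}]$$

is at least $c^k_t$. Compared with waiting, an empty trip loses $\rho_t$ and an offer gains $f_t(p_t-\rho_t)$. Thus $Y_t=\mathbb E_tY_{t+1}+f_t(p_t-\rho_t)^+$.

In both (a) and (b) nobody drives empty, so a mass of at least $N-1$ of the type is idle. In both cases all these drivers offer whenever $f_t(p_t-\rho_t)^+>0$. Then $f_t\le\Delta/(N-1)$ and $p_t\le1$. It follows that $Y_t\le\eta$ and $\rho_t\in[c^k_t,c^k_t+\eta]$, which proves (a) and the second claim of (b).

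Under the threshold behavior, requests go unserved only at fares that are at most the cost of every type. Hence $\mathcal V=0\le U$. ∎

**Proof of Theorem 2.** The upper bound follows from (3) and (8). For the lower bound we use three deterministic airport markets, each with a mass $\Delta$ of riders per epoch. Under the threshold behavior, the fares form a finite sequence that does not depend on $N\ge2$. By Lemma 4(b), this behavior is an equilibrium for large $N$.

(i) *Shortages.* Let the cost be 0 and all values be 1. The fare cycles through $0,u,u-d,\dots$ with period $1+\lceil u/d\rceil$, and nobody is served in the first epoch of each cycle. Hence

$$\ell\ge\frac1{2+u/d}\ge\tfrac13\min\{1,d/u\}.$$

(ii) *Overshooting.* Let the cost be 0 and all values be $u/2$. The fares are the same as in (i). Nobody is served in the first $1+\lceil u/(2d)\rceil$ epochs of each cycle, which is at least half of it. Hence $\ell\ge u/4$.

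(iii) *Slow decay.* We show that $\ell\ge\frac1{64}\min\{1,\Delta/d\}$. If $d>\min\{u,1/8\}$, then (i) already gives $\ell\ge1/24$. Otherwise take $T=2$. In the first unit of time, the cost is $1/2$ and all values are 1. In the second, the cost is 0 and all values are $1/4$.

If the fare never exceeds $1/2$ in the first unit, nobody is served then and $\ell\ge1/4$. Otherwise, since $u\ge d$, the fare stays above $1/2-d\ge3/8$ up to the start of the second unit. It then exceeds $1/4$ for at least $\min\{1/(8d),1/\Delta\}$ epochs, each of which loses $\Delta/4$. Dividing by $T=2$ gives the claim.

At least one of $\min\{1,d/u\}$, $u$ and $\min\{1,\Delta/d\}$ is at least $\varepsilon/3$. Therefore $\ell\ge\varepsilon/192$. ∎

**Proof of Theorem 3.** Set $w=1/(8M)$ and take an airport market with $N$ so large that $\eta\le w/(4M)$. Divide each unit of time into $K$ shifts, and each shift into $M^2$ blocks of $M$ epochs. In shift $k$, type $k$ is *active* and all other types have cost 1.

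The active type has a constant cost $c$ within each block. Let $\bar c$ be its cost in the previous block, with $\bar c=1/4$ at the start of a shift. Call the block *live* if $|\bar c-1/4|\le1/8$. In a live block, $c=\bar c+\xi$, where $\xi$ is independent and uniform on $[-w,w]$ and is revealed to the drivers when the block begins. In other blocks, $c=\bar c$. Each epoch brings a mass $\Delta/2$ of riders with value $3/4$ and a mass $\Delta/2$ with value $\bar c$.

Almost surely $0<c\le1/2$. Each type's cost is a martingale within its shift and has at most one predictable increase, of size at most 1, per unit of time. Thus (1) holds. By the maximal inequality for square-integrable martingales, all blocks of a shift are live with probability at least

$$1-64\,M^2w^2/3=2/3.$$

The planner serves all riders with value above $c$ using the active type, so the loss is a sum of nonnegative contributions from the epochs.

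Consider a live block. Condition on everything before it and on the random choices of the rule and the dispatch. Let $q_1,\dots,q_M$ be the fares that the rule would post if exactly the idle active drivers offered in every epoch of the block. These numbers do not depend on $\xi$. By Lemma 4(a), the actual fare in the $j$th epoch is $q_j$ provided that $q_1,\dots,q_{j-1}\in(c+\eta,3/4]$. There are two cases.

*Case 1: all $q_j$ lie in $[\bar c+w/2,\,3/4]$.* With probability $1/4$ we have $\xi\le-w/2$. Then all $q_j$ exceed $c+\eta$, so they are the actual fares. The riders of value $\bar c$ are excluded throughout the block, which loses at least $M(\Delta/2)(w/2)=\Delta/32$. The expected loss is at least $\Delta/128$.

*Case 2: some $q_j$ lies outside this interval.* With probability at least $1/4-M\eta/(2w)\ge1/8$, we have $\xi>w/2$ and no $q_j$ lies in $[c,c+\eta]$. There is then a first $j$ with $q_j<c$ or $q_j>3/4$, and this fare is actually posted. Nobody is served in that epoch, which loses at least $(\Delta/2)(3/4-1/2)=\Delta/8$. The expected loss is at least $\Delta/64$.

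There are $TKM^2$ blocks, each live with probability at least $2/3$. Therefore

$$W^*-W\ge\frac23\cdot\frac{TKM^2\Delta}{128}=\frac{T}{192M}=\frac{\Lambda T\,(K\Delta)^{1/3}}{192}.$$

The argument used only the conclusions of Lemma 4(a), which the threshold behavior also satisfies. ∎

**Proof of Proposition 4.** Take airport markets with one type, no costs, and a mass $\Delta$ of riders per epoch with values uniform on $[0,1]$. The fleets are $N=1/2$ and $N=1$.

The small fleet serves a mass of at most $T/2$, so $W^*=3T/8$. If a mass $g_t$ is served at fare $p_t$, uniform dispatch gives $W=\mathbb E\sum_tg_t(1+p_t)/2$. The drivers' equilibrium income is therefore

$$2W-\mathbb E\sum_tg_t\ge(\tfrac14-2\epsilon)T.$$

The large fleet can serve everybody, so $W^*=T/2$. With $\tilde p_t=\min(p_t,1)$, an epoch loses at least $\Delta\tilde p_t^2/2$ and pays at most $\Delta\tilde p_t$. By the Cauchy–Schwarz inequality, the equilibrium income is at most $\sqrt{2\epsilon}\,T$.

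Now let half of the large fleet stay offline while the other half copies the equilibrium of the small fleet. The rule makes the same observations as in the small market. The income is then at least $(\frac14-2\epsilon)T$, and the welfare is at most $3T/8$. ∎

## References

[1] M. Schröder, D.-M. Storch, P. Marszal, and M. Timme. Anomalous supply shortages from dynamic pricing in on-demand mobility. *Nat. Commun.*, 11:4831, 2020. arXiv:2003.07736.

[2] C. Yu, H. Ma, and A. Wierman. Price cycles in ridesharing platforms. 2022. arXiv:2202.07086.

[3] M. Tripathy, J. Bai, and H. S. Heese. Driver collusion in ride-hailing platforms. *Decis. Sci.*, 2023.

[4] J. Bai, H. S. Heese, and M. Tripathy. Hiding in plain sight: Surge pricing and strategic providers. *Prod. Oper. Manag.*, 32:3837–3855, 2023.

[5] H. Ma, F. Fang, and D. C. Parkes. Spatio-temporal pricing for ridesharing platforms. *Oper. Res.*, 70(2), 2022. arXiv:1801.04015.

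[6] J. M. Cashore, P. I. Frazier, and É. Tardos. Dynamic pricing provides robust equilibria in stochastic ridesharing networks. 2022. arXiv:2205.09679.

[7] C. Yu and H. Ma. Iterative network pricing for ridesharing platforms. 2023. arXiv:2311.08392.

[8] Y. Kanoria and P. Qian. Blind dynamic resource allocation in closed networks via mirror backpressure. arXiv:1903.02764.

[9] R. Paes Leme, B. Sivan, Y. Teng, and P. Worah. Learning to price against a moving target. In *International Conference on Machine Learning*, 2021. arXiv:2106.04689.

[10] T. Roughgarden. Intrinsic robustness of the price of anarchy. *J. ACM*, 62(5):32, 2015.

[11] I. Gibbs and E. Candès. Adaptive conformal inference under distribution shift. In *Advances in Neural Information Processing Systems*, 2021.

[12] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 8(3):457–459, 1941.
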